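# Time series of low rank: how many well-conditioned charts are needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series of length $N$ that satisfies a given generalized linear recurrence relation of order $r$ can be parameterized by $r$ suitably placed samples. We study how many sets of positions (charts) are needed so that every relation has a chart which amplifies errors by at most $K$ in the uniform norm. Let $r\ge2$ be fixed and $(240r)^{2r}\le K\le N$. Up to factors depending on $r$, the answer is $(\ln N/\ln K)^{\lfloor r/2\rfloor}$ for real relations and $(\ln N/\ln K)^{\lceil r/2\rceil}$ for complex ones. The real charts are explicit. With the threshold for $K$ taken at order $2r$, the manifold of real series of rank $r$ needs $\Theta((\ln N/\ln K)^r)$ charts of $2r$ samples. A single set of samples serving all real relations of order $r\ge4$ has optimal size $\Theta((\ln N/\ln K)^2)$. No condition is imposed on the characteristic roots.

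## 1 Introduction

Let $\mathsf S=(s_0,\dots,s_{N-1})^{\mathrm T}$ be a time series and let $r<N/2$. For a non-zero vector $\mathbf a=(a_1,\dots,a_{r+1})^{\mathrm T}$, the series is governed by the generalized linear recurrence relation GLRR($\mathbf a$) if
$$a_1s_t+a_2s_{t+1}+\dots+a_{r+1}s_{t+r}=0,\qquad t=0,\dots,N-r-1 .$$
Such series form a space $\mathcal Z(\mathbf a)$ of dimension $r$. Write $\mathcal D_r$ for the set of real series whose Hankel matrix with $r+1$ rows has rank $r$. Its closure $\overline{\mathcal D_r}$ is the union of the real spaces $\mathcal Z(\mathbf a)$. Signal estimation by Hankel structured low-rank approximation is an optimization problem on this set [11, 13].

Zvonarev and Golyandina [13] parameterize $\mathcal D_r$ locally by the coefficients of the GLRR and by $r$ boundary values of the series. The boundary values can be divided between the two ends in $r+1$ ways, so there are $r+1$ charts. They also show that the tangent subspace to $\mathcal D_r$ is $\mathcal Z(\mathbf a^2)$, where $\mathbf a^2$ is the convolution of $\mathbf a$ with itself. The conditioning of the charts is not estimated in [13]. We ask how far it can be improved by placing the samples elsewhere, and how many charts the improvement costs.

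**The proposed approach.** The lower bounds come from double roots, each of which forces a sample at its own time scale. A real relation has room for $\lfloor r/2\rfloor$ such roots. The main work is to show that nothing worse can happen, although the roots may form nested clusters, may lie on both sides of the unit circle, and may be aliased by the sampling.

We first prove that a set of steps which distinguishes every *pair* of roots generates a stable sampling set for the whole space (Proposition 4.1). We then show that $\lfloor r/2\rfloor$ scales distinguish all pairs in a root set that is symmetric under conjugation (Lemma 4.3). This gives the exact order of the number of charts for $K$ above a threshold depending on $r$ (Theorems 2.1 and 2.2). The same tools give the optimal size of a single sampling set (Theorem 2.3).

**Comments on earlier work.** Every $r$-dimensional subspace has a chart with amplification at most $r$, given by a submatrix of maximal volume [4, 6]. This uses all $\binom Nr$ charts, and we know of no smaller atlas with bounded amplification for the spaces $\mathcal Z(\mathbf a)$. Reducing the number of charts by using structure was done for Lagrangian subspaces in [8].

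Vandermonde matrices with consecutive rows are studied in [1] for nodes in the unit disk and in [7] for multiscale nodes on the circle. The decimation method of [2] chooses a sampling step that avoids aliasing for given nodes on the circle. Our random steps adapt this idea to a list fixed in advance. The use of geometrically growing steps to distinguish frequencies is familiar from phase estimation [5].

Monomial sets that interpolate at all node sets of a given size appear in [9]. A single sampling set for a collection of subspaces is the subject of universal discretization [3, 10]. Common weighted sampling times for orbits of positive and normal operators are considered in [12].

**Structure of the paper.** Section 2 defines the charts and states the results. Section 3 contains the lower bounds, and Section 4 contains the constructions and an algorithm for choosing a chart. Section 5 lists what remains open. Two longer proofs are placed in the appendix.

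**Main notation.** Series are real unless stated otherwise, and $\mathsf S_{\mathcal I}$ is the restriction of $\mathsf S$ to $\mathcal I\subset\{0,\dots,N-1\}$. The roots of the GLRR($\mathbf a$) are those of $g_{\mathbf a}(z)=\sum_{k=0}^ra_{k+1}z^k$. We call $\mathbf a$ *generic* if it has $r$ distinct non-zero roots. For a polynomial $P$, $\|P\|_1$ is the sum of the moduli of its coefficients. For a set $D$ of integers, $qD$ is the set of sums of $q$ elements of $D$, with repetitions allowed. Constants in $O$, $\Omega$, $\Theta$ depend on $r$ only. We put
$$\rho=\frac{\ln N}{\ln K},\qquad K_0(r)=(240r)^{2r}.$$

## 2 Parameterization by samples

### 2.1 Charts of $\mathcal Z(\mathbf a)$

Let $\Lambda(\mathbf a,\mathcal I)\in[1,\infty]$ be the least constant such that
$$\|\mathsf S\|_\infty\le\Lambda(\mathbf a,\mathcal I)\,\|\mathsf S_{\mathcal I}\|_\infty\qquad\text{for all }\mathsf S\in\mathcal Z(\mathbf a).$$
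A *chart* is a set $\mathcal I$ of $r$ indices. If $\Lambda(\mathbf a,\mathcal I)$ is finite and the columns of $\mathbf Z$ form a basis of $\mathcal Z(\mathbf a)$, then
$$\mathsf S=\mathbf G\,\mathsf S_{\mathcal I},\qquad \mathbf G=\mathbf Z(\mathbf Z_{\mathcal I,:})^{-1},\qquad \|\mathbf G\|_\infty=\Lambda(\mathbf a,\mathcal I).$$
When $\mathcal I$ consists of boundary indices, this is the parameterization of [13, Proposition 2.1].

Denote by $M_r(N,K)$ the least size of a family of charts in which every real $\mathbf a\neq0$ has a chart with $\Lambda(\mathbf a,\mathcal I)\le K$. Let $M_r^{\mathbb C}(N,K)$ be the same quantity for complex relations and series.

**Theorem 2.1.** *Let $r\ge2$ and $K_0(r)\le K\le N$. Then*
$$M_r(N,K)=\Theta\big(\rho^{\lfloor r/2\rfloor}\big),\qquad M_r^{\mathbb C}(N,K)=\Theta\big(\rho^{\lceil r/2\rceil}\big).$$

Thus amplification bounded by a fixed $K\ge K_0(r)$ costs $\Theta((\ln N)^{\lfloor r/2\rfloor})$ real charts. Amplification $N^\varepsilon$, with $0<\varepsilon\le1$ and $N$ large, costs $\Theta(\varepsilon^{-\lfloor r/2\rfloor})$ charts.

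### 2.2 Charts of $\mathcal D_r$

Theorem 2.1 controls the dependence of the series on the samples for fixed $\mathbf a$. To control all $2r$ parameters, we use $2r$ samples as coordinates.

By [13, Theorems 2.2 and 2.3], $\mathcal D_r$ is a smooth manifold of dimension $2r$, and its tangent subspace at a series governed by the GLRR($\mathbf a$) of order $r$ is $\mathcal Z(\mathbf a^2)$. Suppose $|\mathcal I|=2r$ and $\Lambda(\mathbf a^2,\mathcal I)<\infty$. Then $\mathsf S\mapsto\mathsf S_{\mathcal I}$ is a local coordinate system at that series, and the Jacobian of the inverse map has uniform norm $\Lambda(\mathbf a^2,\mathcal I)$.

Let $M^{\tan}_r(N,K)$ be the least number of sets of $2r$ indices such that this norm is at most $K$ for one of them at each point of $\mathcal D_r$.

**Theorem 2.2.** *Let $r\ge1$ and $K_0(2r)\le K\le N$. Then $M_r^{\tan}(N,K)=\Theta(\rho^{\,r})$.*

**Remark 2.1.** In [13, Theorem 2.1] the division of the boundary values is given by any index $\tau$ with $a_\tau\ne0$. Some restriction on $\tau$ is needed. For $\mathbf a=(1,-1,1)^{\mathrm T}$, $\tau=2$ and $N\equiv1\pmod3$, the series $\sin(\pi t/3)$ vanishes at both boundary indices. If $a_\tau$ is the first non-zero coefficient, the system for the remaining values is triangular and invertible. Hence the two results of [13] quoted above are unaffected.

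### 2.3 A single set of samples

One may also keep the set fixed and let it be larger. Denote by $U_r(N,K)$ the least size of a set $\mathcal I$ with $\Lambda(\mathbf a,\mathcal I)\le K$ for all non-zero $\mathbf a\in\mathbb R^{r+1}$.

**Theorem 2.3.** *Let $r\ge2$ and $K_0(r)\le K\le N$. Then $U_r(N,K)=\Theta(\rho)$ for $r=2,3$, and $U_r(N,K)=\Theta(\rho^2)$ for $r\ge4$.*

**Corollary 2.1.** *Let $r\ge2$ and $K_0(2r)\le K\le N$. The smallest set $\mathcal I$ such that*
$$\|\mathsf S-\mathsf S'\|_\infty\le K\|\mathsf S_{\mathcal I}-\mathsf S'_{\mathcal I}\|_\infty\qquad\text{for all }\mathsf S,\mathsf S'\in\overline{\mathcal D_r}$$
*has $\Theta(\rho^2)$ elements.*

The lower bounds in these four statements are proved in Section 3 and the upper bounds in Section 4.

## 3 Lower bounds

In this section $K\ge1$ is arbitrary. The basic test series is
$$u_L(t)=\frac tL\,e^{-t/L},\qquad L\in\{1,\dots,N-1\}.$$
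It belongs to $\mathcal Z(\mathbf a)$ whenever $e^{-1/L}$ is a multiple root of $g_{\mathbf a}$. Also, $u_L(L)=1/e$ and $0\le u_L(t)\le\min\{t/L,\,L/t\}$.

Put $Q=\lceil40K\rceil$ and $L_j=Q^{2j}$. Let $\nu\ge1$ be the number of integers $j\ge0$ with $2L_j\le N$. Since $Q^{3\nu}\ge 2Q^{2\nu}>N$,
$$\nu>\frac{\ln N}{3\ln(41K)} .\tag{3.1}$$
In particular, $\nu\ge\rho/21$ for $K\ge2$.

The windows $W_j=\{t:\ L_j/Q<t<QL_j\}$, $j=0,\dots,\nu-1$, are disjoint. Outside $W_j$ we have $u_{L_j}\le1/Q<1/(eK)$. Therefore,
$$u_{L_j}\in\mathcal Z(\mathbf a)\ \text{ and }\ \Lambda(\mathbf a,\mathcal I)\le K\quad\Longrightarrow\quad\mathcal I\cap W_j\ne\varnothing.\tag{3.2}$$

### 3.1 Double roots

We use the following count. Suppose that every $p$-element subset of a $\nu$-element set lies in one of $M\ge1$ sets of size at most $b$, where $b\ge p$. Then
$$M\ge(\nu/b)^p.\tag{3.3}$$
This is trivial for $\nu\le b$, and otherwise it follows from $M\ge\binom\nu p/\binom bp$.

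**Proposition 3.1.** *We have $M_r^{\tan}(N,K)\ge(\nu/2r)^r$. For $r\ge2$, both $M_r(N,K)$ and $M_r^{\mathbb C}(N,K)$ are at least $(\nu/r)^{\lfloor r/2\rfloor}$.*

*Proof.* Let $p=\lfloor r/2\rfloor$. For a $p$-element set $E\subset\{0,\dots,\nu-1\}$, take
$$g_{\mathbf a}(z)=(z-1)^{r-2p}\prod_{j\in E}(z-e^{-1/L_j})^2.\tag{3.4}$$
By (3.2), a chart for this relation meets every $W_j$ with $j\in E$. A chart meets at most $r$ windows, so (3.3) applies with $b=r$.

For $M_r^{\tan}$, take $|E|=r$ and the series $s_t=\sum_{j\in E}e^{-t/L_j}$, which lies in $\mathcal D_r$. Every $e^{-1/L_j}$, $j\in E$, is a double root of $g_{\mathbf a^2}=g_{\mathbf a}^2$. Apply (3.2), and then (3.3) with $p=r$ and $b=2r$. ∎

In particular, for $r\ge2$ the worst-case amplification of any family of $M$ charts is at least
$$\tfrac1{41}\,N^{1/(3rM^{1/p})},\qquad p=\lfloor r/2\rfloor .$$
So no choice of $r+1$ charts, at the boundary or elsewhere, avoids a power of $N$.

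For fixed $K$, replacing samples by general linear functionals does not change the order of the answer.

**Proposition 3.2.** *Let $r\ge2$. Suppose that $M$ matrices $\mathbf\Phi\in\mathbb R^{r\times N}$ with $\|\mathbf\Phi\|_\infty\le1$ are such that, for every $\mathbf a\ne0$, one of them satisfies $\|\mathsf S\|_\infty\le K\|\mathbf\Phi\mathsf S\|_\infty$ on $\mathcal Z(\mathbf a)$. Then*
$$M\ge\Big(\frac{\log_2N}{11rK}\Big)^{\lfloor r/2\rfloor}.$$

*Proof.* Let $L$ run over the powers of two below $N$. There are at least $\log_2N$ of them. For each $t$ we have $\sum_Lu_L(t)\le4$, whence $\sum_L\|\mathbf\Phi u_L\|_\infty\le4r$. Thus $\|\mathbf\Phi u_L\|_\infty\ge1/(eK)$ for at most $\lfloor11rK\rfloor$ values of $L$. Now use the relations (3.4) with these scales in place of the $L_j$, and apply (3.3). ∎

### 3.2 Aliasing

A further factor $\nu$ comes from Dirichlet's pigeonhole argument.

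**Lemma 3.1.** *Let $1\le j<\nu$ and $L=L_j$, and let $X$ be a set of fewer than $2j$ integers. There is $\varphi\in(0,2\pi)$ such that $|e^{\mathrm i\varphi t}-1|\le2\pi/Q$ for all $t\in X$, while $|e^{\mathrm i\varphi t}-1|\ge\sqrt2$ for some integer $t\in[L,2L)$.*

*Proof.* Divide $[0,1)^X$ into $Q^{|X|}<L$ cubes of side $1/Q$. Two of the $L$ points $(kt/L\bmod1)_{t\in X}$, $0\le k<L$, lie in the same cube. Let $k'\in\{1,\dots,L-1\}$ be the difference of their numbers, and put $\varphi=2\pi k'/L$. This gives the first property. The second holds because the mean of $|e^{\mathrm i\varphi t}-1|^2$ over $L\le t<2L$ equals $2$. ∎

**Proposition 3.3.**

1. *If $r=2p+1\ge3$, then $M_r^{\mathbb C}(N,K)=\Omega(\nu^{p+1})$.*
2. *$U_r(N,K)\ge\nu$ for $r\ge2$, and $U_r(N,K)\ge\nu(\nu-1)$ for $r\ge4$.*
3. *For $r\ge2$, a set with the property in Corollary 2.1 has at least $\nu(\nu-1)$ elements.*

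*Proof.* 1. We may assume $\nu\ge4p$, since otherwise the bound $M_r^{\mathbb C}\ge1$ is enough. Fix an admissible family of $M$ charts and a $p$-element set of integers $E\subset[\nu/2,\nu-1]$. Let $j=\max E$ and $L=L_j$. Let $X$ be the union of those charts that meet all the windows $W_i$, $i\in E$.

Suppose that $|X|<2j$, and take $\varphi$ from Lemma 3.1. Consider
$$g_{\mathbf a}(z)=(z-e^{-1/L+\mathrm i\varphi})\prod_{i\in E}(z-e^{-1/L_i})^2 .$$
By (3.2), the chart for this relation is contained in $X$. The series $(e^{\mathrm i\varphi t}-1)e^{-t/L}$ lies in $\mathcal Z(\mathbf a)$ and has norm at least $\sqrt2e^{-2}>0.19$. On $X$ its modulus is at most $2\pi/Q<0.16/K$, which is a contradiction.

Hence $|X|\ge2j\ge\nu$, so at least $\nu/r$ charts meet all the windows of $E$. Summing over $E$ gives
$$M\binom rp\ge\frac\nu r\binom{\lfloor\nu/2\rfloor}p .$$

2. The first bound follows from (3.2). For the second, suppose that $X=\mathcal I\cap W_j$ has fewer than $2j$ elements. Take $L=L_j$ and $\varphi$ from Lemma 3.1. The real series
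$$v(t)=u_L(t)\sin(\varphi t/2)$$
is governed by a GLRR of order $4$, and hence by one of any higher order. Since $u_L\ge2e^{-2}$ on $[L,2L]$, its norm is at least $\sqrt2e^{-2}$. Its modulus is at most $\pi/Q$ on $X$ and at most $1/Q$ outside $W_j$. This contradicts $\Lambda\le K$. Therefore $|\mathcal I|\ge\sum_{j<\nu}2j=\nu(\nu-1)$.

3. We have
$$v(t)=\lim_{\eta\to0}\eta^{-1}\big(e^{-(1-\eta)t/L}-e^{-t/L}\big)\sin(\varphi t/2).$$
So $v$ is a limit of differences of series from $\overline{\mathcal D_2}\subset\overline{\mathcal D_r}$, and the argument of part 2 applies. ∎

Propositions 3.1 and 3.3, together with (3.1), give all the lower bounds of Section 2.

## 4 Construction of the charts

We begin with two standard reductions. The second is the maximal volume argument of [4, 6].

**Lemma 4.1.**

1. *If a finite family of index sets contains, for every generic $\mathbf a$, a set with $\Lambda(\mathbf a,\mathcal I)\le K$, then the same holds for every $\mathbf a\ne0$.*
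2. *If $\Lambda(\mathbf a,\mathcal J)<\infty$, then some chart $\mathcal I\subset\mathcal J$ satisfies $\Lambda(\mathbf a,\mathcal I)\le r\Lambda(\mathbf a,\mathcal J)$.*

*Proof.* 1. The space $\mathcal Z(\mathbf a)$ is the kernel of a matrix that has full row rank for all $\mathbf a\ne0$, so it depends continuously on $\mathbf a$. Hence the condition $\Lambda(\mathbf a,\mathcal I)\le K$ is closed. Generic vectors are dense in both the real and the complex case.

2. Choose $\mathcal I\subset\mathcal J$ that maximizes $|\det\mathbf Z_{\mathcal I,:}|$. By Cramer's rule, the entries of $\mathbf Z_{\mathcal J,:}(\mathbf Z_{\mathcal I,:})^{-1}$ have modulus at most $1$. So $\|\mathsf S_{\mathcal J}\|_\infty\le r\|\mathsf S_{\mathcal I}\|_\infty$ on $\mathcal Z(\mathbf a)$. ∎

### 4.1 Reduction to pairs of roots

Fix an integer $n\ge1$ and a number $A\ge1$. For non-zero complex $z,w$, define
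$$\ell(z)=\min\{1,\max\{1/n,\ |\ln|z||\}\},\qquad \ell(z,w)=\min\{\ell(z),\ell(w)\},$$
$$\mu=\operatorname{Log}(w/z),\qquad\theta=\theta(z,w)=|\operatorname{Im}\mu|\in[0,\pi].$$
Thus $\ell(z)$ is the rate of damping or growth of $z^t$, truncated to the interval $[1/n,1]$.

We say that a positive integer $d$ *resolves* the pair $\{z,w\}$ if $d\,\ell(z,w)\le1$ and at least one of the following holds:

- **(R1)** $d\theta\le\pi$ and $d\,\ell(z,w)\ge1/A$;
- **(R2)** $\operatorname{dist}(d\mu,\,2\pi\mathrm i\mathbb Z)\ge1/A$.

This property is symmetric in $z,w$. It is unchanged when both points are replaced by their reciprocals.

**Proposition 4.1.** *Let $D\subset\{0,\dots,n\}$ contain $0$ and $1$ and be invariant under $d\mapsto n-d$. Let $\mathcal R$ be a non-empty set of at most $q$ non-zero complex numbers, each pair of which is resolved by an element of $D$. Then every series $s_t=\sum_{z\in\mathcal R}c_zz^t$ satisfies*
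$$\max_{0\le t\le qn}|s_t|\le(10^3A)^{q-1}\max_{t\in qD}|s_t|.$$

*Proof.* See Section A.1. ∎

The bound does not involve the distances between the roots, and different pairs may be resolved by different steps.

### 4.2 Steps and scales

Let $r\ge2$ and $K_0(r)\le K\le N$. Let $B$ be the largest integer with $(14000\,r^2B^2)^r\le K$. Then $B\ge2$ and $\ln K=O(\ln B)$. Put
$$\gamma=7r^2B,\qquad A=2\gamma B,\qquad m=\lfloor\log_BN\rfloor .$$
With this choice,
$$(10^3A)^r\le K,\qquad m+1=O(\rho).\tag{4.1}$$

For a set of steps $X\subset\{1,\dots,n\}$, let $D(X)$ consist of $\{0,1\}\cup X$ and its image under $d\mapsto n-d$. Up to the end of Section 4.4 we take $n=\lfloor(N-1)/r\rfloor$ and put
$$\mathcal J(X)=rD(X)\ \cup\ \big(rD(X)+N-1-rn\big).$$

Suppose that $\mathbf a$ is generic and that the elements of $X\cup\{1\}$ resolve all pairs of its roots. Apply Proposition 4.1 on the intervals $[0,rn]$ and $[N-1-rn,N-1]$, which cover all indices. This gives $\Lambda(\mathbf a,\mathcal J(X))\le(10^3A)^{r-1}$. By Lemma 4.1 and (4.1), some chart inside $\mathcal J(X)$ has $\Lambda\le K$.

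If $|X|\le r$, then $|\mathcal J(X)|\le2(2r+4)^r$, so $\mathcal J(X)$ contains $O(1)$ charts. It is therefore enough to find a small family of step sets $X$ of size at most $r$ such that, for each generic $\mathbf a$, one of them, together with the step $1$, resolves all pairs of roots.

A *scale* is a number $\sigma\in[1/n,1]$. Let $d(\sigma)$ be the largest power of $B$ not exceeding $1/\sigma$, so that
$$1/B<\sigma\,d(\sigma)\le1.$$
There are at most $m+1$ such powers. Put
$$h(z,w)=\max\{\ell(z),\ \ell(w),\ \theta(z,w)/\pi\}.$$
We say that $\sigma$ *fits* the pair $\{z,w\}$ if $\ell(z,w)\le\sigma\le\gamma\,h(z,w)$.

**Lemma 4.2.** *If $\sigma$ fits $\{z,w\}$ and $d(\sigma)\theta\le\pi$, then $d(\sigma)$ resolves $\{z,w\}$. The second condition holds, in particular, if $\sigma\ge\theta/\pi$.*

*Proof.* Let $d=d(\sigma)$. Clearly $d\,\ell(z,w)\le1$. Since $|\ell(z)-\ell(w)|\le|\operatorname{Re}\mu|$, we have $h(z,w)\le\ell(z,w)+|\mu|$. Therefore
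$$d\,\ell(z,w)+d|\mu|\ge d\sigma/\gamma>2/A .$$
As $d\theta\le\pi$, the number $d|\mu|$ is the distance in (R2). So (R1) or (R2) holds. ∎

### 4.3 Real relations

**Lemma 4.3.** *Let $\mathcal R$ be a set of $r$ non-zero numbers that is invariant under conjugation. There is a set $\Sigma$ of at most $\lfloor r/2\rfloor$ scales such that every pair in $\mathcal R$ is fitted by some $\sigma\in\Sigma\cup\{1\}$ with $\sigma\ge\theta/\pi$.*

*Proof.* Let $\mathcal R_+$ consist of the $p$ points of $\mathcal R$ in the open upper half-plane. Let $x_1,\dots,x_{r-2p}$ be the real points, in order of non-decreasing $\ell$.

Take a minimum spanning tree of the complete graph on $\mathcal R_+\cup\{1,-1\}$ with edge weights $h$. It has $p+1$ edges. To an edge of weight $\eta$ assign the scale $\min\{1,2(p+1)\eta\}$.

Let $y\ne y'$ be vertices, and let $\eta$ be the largest weight on the tree path between them. Minimality of the tree gives $\eta\le h(y,y')$. The triangle inequality for $h$ gives $h(y,y')\le(p+1)\eta$. Since $2(p+1)\le\gamma$, the scale $\sigma(y,y')$ of this edge satisfies
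$$h(y,y')\le\min\{1,2h(y,y')\}\le\sigma(y,y')\le\gamma\,h(y,y').\tag{4.2}$$

As $h(1,-1)=1$, one of the edges has scale $1$. Let $\Sigma$ consist of the scales of the other $p$ edges and of $\ell(x_2),\ell(x_4),\dots$ Then
$$|\Sigma|\le p+\lfloor(r-2p)/2\rfloor=\lfloor r/2\rfloor .$$

For each pair we need a scale between $\max\{\ell(z,w),\theta/\pi\}$ and $\gamma h(z,w)$. Up to conjugation there are four kinds of pairs.

(a) For $z,w\in\mathcal R_+$, take $\sigma(z,w)$.

(b) Consider $\{z,\bar w\}$ with $z,w\in\mathcal R_+$, possibly $z=w$. For one $\epsilon\in\{1,-1\}$ we have $\theta(z,\bar w)=\theta(z,\epsilon)+\theta(w,\epsilon)$. We may assume $h(z,\epsilon)\ge h(w,\epsilon)$. Then
$$h(z,\epsilon)\le h(z,\bar w)\le\min\{1,2h(z,\epsilon)\},$$
so $\sigma(z,\epsilon)$ works by (4.2).

(c) Consider $z\in\mathcal R_+$ and a real point $x$ of sign $\epsilon$. Then
$$\max\{\ell(z,x),\theta(z,x)/\pi\}\le h(z,\epsilon)\le h(z,x),$$
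so $\sigma(z,\epsilon)$ works.

(d) Consider $x_i,x_j$ with $i<j$. If their signs differ, then $\theta=\pi$ and $\sigma=1$ works. Otherwise $\theta=0$, and $\ell(x_k)$ works for any even $k\in[i,j]$. ∎

By Lemmas 4.2 and 4.3, it suffices to use the sets $X$ consisting of at most $\lfloor r/2\rfloor$ powers of $B$ not exceeding $n$. There are $O((m+1)^{\lfloor r/2\rfloor})$ of them. This proves
$$M_r(N,K)=O\big(\rho^{\lfloor r/2\rfloor}\big).$$
The upper bound in Theorem 2.2 follows from $M^{\tan}_r\le M_{2r}$. The upper bound in Theorem 2.3 for $r=2,3$ follows from $U_r\le rM_r$.

The proof gives a rule for selecting the chart without a search through the atlas.

> **Algorithm 1.** Choice of a chart.
>
> **Input:** a generic $\mathbf a\in\mathbb R^{r+1}$, and $N$, $K$ with $K_0(r)\le K\le N$.
>
> 1. Compute $n$, $B$ and the set $\mathcal R$ of roots of $g_{\mathbf a}$.
> 2. Find $\Sigma$ from the spanning tree and the ordered real roots, as in Lemma 4.3.
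> 3. Form $\mathcal J(X)$ for $X=\{d(\sigma):\sigma\in\Sigma\}$.
> 4. **Return** an $r$-element set $\mathcal I\subset\mathcal J(X)$ that maximizes $|\det(z^t)_{t\in\mathcal I,\,z\in\mathcal R}|$.

In exact arithmetic the result satisfies $\Lambda(\mathbf a,\mathcal I)\le K$. The sizes of the tree and of the matrix at step 4 are bounded independently of $N$.

### 4.4 Complex relations

Without conjugate symmetry we have fewer scales than angular gaps, and aliasing must be avoided by other means. One list of steps, fixed in advance, does this at every scale. Put $T=r^2(m+1)$.

**Lemma 4.4.** *There are integers $d_{k,j}\in[1,B^k]$, for $0\le k\le m$ and $1\le j\le T$, which do not depend on $n$ and have the following property. If $\sigma$ fits $\{z,w\}$ and $d(\sigma)=B^k$, then for all but at most $m$ values of $j$ one of the steps $1$, $B^k$, $d_{k,j}$ resolves $\{z,w\}$.*

*Proof.* See Section A.2. ∎

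Suppose that every pair of roots is fitted by one of $p\le r/2$ scales, with steps $B^{k_1},\dots,B^{k_p}$. Since $\binom r2m<T$, one value of $j$ works for all pairs. We may then take
$$X=\{B^{k_1},\dots,B^{k_p},\ d_{k_1,j},\dots,d_{k_p,j}\}.\tag{4.3}$$
There are $O((m+1)^{p+1})$ sets of this form.

Number the roots $z_1,\dots,z_r$ so that the values $\ell_i=\ell(z_i)$ do not decrease. Note that $\ell_k$ fits $\{z_i,z_{i'}\}$ whenever $i\le k\le i'$.

If $r$ is odd, the $(r-1)/2$ scales $\ell_2,\ell_4,\dots,\ell_{r-1}$ fit all pairs. So (4.3) gives $O((m+1)^{\lceil r/2\rceil})$ step sets.

If $r$ is even, put $h_i=h(z_{2i-1},z_{2i})$ for $1\le i\le r/2$. There are two cases.

*Case 1: $h_i\ge\ell_{2i+1}/2$ for some $i<r/2$.* Take the $r/2-1$ scales
$$\ell_2,\ell_4,\dots,\ell_{2i-2},\qquad\ell_{2i+1},\ell_{2i+3},\dots,\ell_{r-1}.$$
Every interval of two or more indices, other than $\{2i-1,2i\}$, contains one of the selected indices. The remaining pair $\{z_{2i-1},z_{2i}\}$ is fitted by $\ell_{2i+1}$. So (4.3) gives $O((m+1)^{r/2})$ step sets.

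*Case 2: $h_i<\ell_{2i+1}/2$ for all $i<r/2$.* Take $X=\{d(h_1),\dots,d(h_{r/2})\}$. There are again $O((m+1)^{r/2})$ such sets. By Lemma 4.2, the step $d=d(h_i)$ resolves $\{z_{2i-1},z_{2i}\}$. Let $z$ be one of these two roots and let $w$ have a number larger than $2i$. Then $d\,\ell(z,w)\le dh_i\le1$ and
$$d\,|\operatorname{Re}\mu|\ge d\big(\ell(w)-\ell(z)\big)\ge dh_i>1/B .$$
Hence $d$ resolves $\{z,w\}$ by (R2).

Thus $M_r^{\mathbb C}(N,K)=O(\rho^{\lceil r/2\rceil})$. Theorems 2.1 and 2.2 are proved.

### 4.5 A single set of samples

For large $r$, the union of all the charts is too big for Theorem 2.3. We instead filter out the roots that do not matter near the maximum of the series. After that, one scale is enough.

For each power $d$ of $B$ with $4rd\le(N-1)/2$, put
$$n=\min\Big\{4Bd,\ \Big\lceil\frac{N-1}{2r}\Big\rceil\Big\},\qquad\sigma=\min\Big\{1,\frac{\ln(4r)}d\Big\}.$$
Then $n\ge4d$ and $\sigma\in[1/n,1]$. Write $d(\sigma)=B^k$. For $1\le j\le T$, define, with this value of $n$,
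$$D_{d,j}=D(\{B^k,d_{k,j}\}),\qquad\mathcal J_{d,j}=rD_{d,j}+\{0,d,\dots,rd\}.$$
These are sets of valid indices, since $rn+rd\le(N-1)/2+2rd\le N-1$.

Let $\mathcal I$ consist of $\{0,\dots,4r-1\}$, all the sets $\mathcal J_{d,j}$, and the images of these sets under $t\mapsto N-1-t$. Then
$$|\mathcal I|=O((m+1)T)=O(\rho^2).$$

Let $\mathbf a$ be generic, and let $\mathsf S\in\mathcal Z(\mathbf a)$ satisfy $\|\mathsf S\|_\infty=|s_{t^*}|=1$. We show that $\|\mathsf S_{\mathcal I}\|_\infty\ge1/K$. Reversing time if necessary, assume $t^*\le(N-1)/2$. If $t^*<4r$, then $t^*\in\mathcal I$ and we are done. Otherwise choose the power $d$ of $B$ with $4rd\le t^*<4rBd$. Then $t^*\le rn$.

Let $\mathcal R_-$ be the set of roots with $|z|^d<1/(4r)$ and $\mathcal R_+$ the set of roots with $|z|^d>4r$. Let $\mathcal R_0$ contain the other roots. Consider the filter
$$F(x)=\sum_uF_ux^u=\prod_{z\in\mathcal R_-}(x^d-z^d)\prod_{z\in\mathcal R_+}(1-z^{-d}x^d).$$
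With $b=|\mathcal R_-|\,d$, we have
$$\|F-x^b\|_1\le\Big(1+\frac1{4r}\Big)^r-1<\frac12 .$$
The series $y_t=\sum_uF_us_{t+u}$, $0\le t\le rn$, is a combination of the series $z^t$ with $z\in\mathcal R_0$. Moreover, $0\le t^*-b\le rn$ and $|y_{t^*-b}|\ge1/2$. In particular, $\mathcal R_0$ is not empty.

For $z,w\in\mathcal R_0$ we have
$$\ell(z,w)\le\sigma\le\frac{4B\ln(4r)}n\le\frac\gamma n\le\gamma\,h(z,w).$$
So $\sigma$ fits every pair in $\mathcal R_0$. By Lemma 4.4, there is a value of $j$ for which $D_{d,j}$ resolves all these pairs. Proposition 4.1 with $q=r$ gives
$$\tfrac12\le(10^3A)^{r-1}\max_{t\in rD_{d,j}}|y_t|\le\tfrac32(10^3A)^{r-1}\|\mathsf S_{\mathcal I}\|_\infty .$$
By (4.1), $\|\mathsf S_{\mathcal I}\|_\infty\ge1/K$. Lemma 4.1 removes the assumption that $\mathbf a$ is generic, and Theorem 2.3 is proved.

Finally, the difference of two series from $\overline{\mathcal D_r}$ is governed by the convolution of their GLRRs, which has order $2r$. This gives the upper bound in Corollary 2.1.

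## 5 Conclusion

For fixed $r\ge2$, boundary charts can be replaced by charts whose amplification in the uniform norm does not depend on $N$ or on the roots. The price is $\Theta((\ln N)^{\lfloor r/2\rfloor})$ charts for the real spaces $\mathcal Z(\mathbf a)$ and $\Theta((\ln N)^r)$ charts for the manifold $\mathcal D_r$. For $K$ above the stated thresholds, the whole trade-off between $K$ and the number of charts is determined up to factors depending on $r$.

These factors and the threshold $K_0(r)$ are large, and we have not tried to optimize them. With all $\binom Nr$ charts one can take $K=r$. We do not know whether the orders in Theorem 2.1 persist for $K$ polynomial in $r$. The steps in Lemma 4.4 are obtained by a probabilistic argument, so the complex atlas and the set of Section 4.5 are not explicit. Rounding errors in Algorithm 1 have not been analysed.

## A Proofs of the auxiliary statements

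### A.1 Proof of Proposition 4.1

It is enough to find, for each integer $t\in[0,qn]$, a polynomial $P$ with exponents in $qD$ such that
$$P(z)=z^t\quad(z\in\mathcal R),\qquad\|P\|_1\le(10^3A)^{q-1}.\tag{A.1}$$
Indeed, if $P=\sum_uP_ux^u$, then $s_t=\sum_uP_us_u$.

The hypotheses and (A.1) are preserved by the *reflection* that replaces $z$ by $1/z$, $t$ by $qn-t$, and $P(x)$ by $x^{qn}P(1/x)$.

We use induction on $q$. If $\mathcal R=\{z\}$, we may assume $|z|\le1$ by reflection and take the constant polynomial $P=z^t$. This covers $q=1$. From now on $2\le|\mathcal R|\le q$.

Call a pair $\{z,w\}$ *close* if $|z|,|w|\le1/e$, or $|z|,|w|\ge e$, or $|\mu|\le\ell(z,w)/4$.

**Case 1: some pair $\{z,w\}$ is not close.** By reflection and relabelling, assume $|zw|\le1$ and $|w|\le|z|$. Then $|w|\le1$, $|z|>1/e$ and $\ell(z,w)=\ell(z)$. We claim that some $d\in D$ satisfies
$$|z^d-w^d|\ge\frac{\max\{1,|z|\}^n}{8e^2A}.\tag{A.2}$$

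If $\ln|z|>1/n$, take $d=n$. Then $|z^n-w^n|\ge(1-1/e)|z|^n$, which gives (A.2).

Otherwise $\max\{1,|z|\}^n\le e$ and $|\ln|z||\le\ell(z)$. Let $d\in D$ resolve the pair. Then $|z|^d\ge1/e$. Also,
$$\operatorname{dist}(d\mu,2\pi\mathrm i\mathbb Z)\ge\frac1{4A}.$$
This is clear under (R2). Under (R1) the distance equals $d|\mu|$, which exceeds $d\,\ell(z,w)/4$ because the pair is not close.

Since $|\operatorname{Log}(1+y)|\le2|y|$ for $|y|\le1/2$, every $\xi\in\mathbb C$ satisfies
$$|1-e^\xi|\ge\tfrac12\min\{1,\operatorname{dist}(\xi,2\pi\mathrm i\mathbb Z)\}.$$
Hence $|z^d-w^d|=|z|^d\,|1-e^{d\mu}|\ge1/(8eA)$, and (A.2) follows.

We now perform a step of the Neville–Aitken recursion. Since $q\ge2$, there is $b\in\{0,n\}$ with $0\le t-b\le(q-1)n$. By induction, there are polynomials $P_1$ and $P_2$ that interpolate $x^{t-b}$ on $\mathcal R\setminus\{w\}$ and on $\mathcal R\setminus\{z\}$, respectively. They have exponents in $(q-1)D$ and norms at most $(10^3A)^{q-2}$. Put
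$$V(x)=z^b\,\frac{x^d-w^d}{z^d-w^d},\qquad P=VP_1+(x^b-V)P_2 .$$
The polynomial $V$ vanishes at $w$, and $x^b-V$ vanishes at $z$. Therefore $P$ interpolates $x^t$ on $\mathcal R$, and its exponents lie in $qD$. By (A.2), $\|V\|_1\le16e^2A$. Since $32e^2A+1\le10^3A$, we obtain (A.1).

In the two remaining cases we use Newton interpolation with the following consequence of Cauchy's formula. Suppose that $f$ is analytic near the disk $|u|\le R$ and is bounded there by $H$. Then a divided difference of $f$ on $j+1$ nodes in the disk $|u|\le R'<R$ has modulus at most
$$RH\,(R-R')^{-j-1}.\tag{A.3}$$

**Case 2: all points satisfy $|z|\le1/e$, or all satisfy $|z|\ge e$.** By reflection, assume the former. Let $P$ be the Newton interpolant of $x^t$ on $\mathcal R$. Its exponents are less than $q$, so they lie in $qD$. By (A.3) with $R=H=1$, the $j$-th divided difference has modulus at most $2^{j+1}$. Each factor $x-z$ has norm at most $2$. Hence $\|P\|_1\le\sum_{j<q}2\cdot4^j\le4^q$, which gives (A.1).

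**Case 3: all pairs are close, and Case 2 does not hold.** Choose $z_1\in\mathcal R$ with the least value of $|\ln|z||$. This value is less than $1$, because a point with $|z|\le1/e$ is not close to a point with $|z|\ge e$. By reflection, assume $|z_1|\le1$, and put $\ell=\ell(z_1)$. Every point of $\mathcal R$ has the form
$$z_i=z_1e^{\mu_i},\qquad|\mu_i|\le\ell/4.$$

Let $d\in D$ resolve $\{z_1,z_2\}$, and put $\eta=d\ell$. Then $1/A\le\eta\le1$. The lower bound is part of (R1), and under (R2) it follows from $\eta/4\ge d|\mu_2|\ge1/A$. Define
$$u(x)=\frac{(x/z_1)^d-1}{\eta},\qquad f(u)=z_1^t\exp\Big(\frac td\operatorname{Log}(1+\eta u)\Big).$$

Since $|d\mu_i|\le\eta/4\le1/4$, the nodes $u_i=u(z_i)$ are distinct and satisfy
$$f(u_i)=z_i^t,\qquad|u_i|\le e^{1/4}-1<0.3.$$
We have $|\ln|z_1||\le\ell\le|\ln|z_1||+1/n$. Hence, for $|u|\le1/2$,
$$|f(u)|\le|z_1|^te^{t\ell}\le e^{t/n}\le e^q .$$

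Let $P$ be the Newton interpolant of $f$ at the nodes $u_i$, composed with $u(x)$. It interpolates $x^t$ on $\mathcal R$. Its exponents lie in $\{0,d,\dots,(q-1)d\}\subset qD$.

By (A.3), the $j$-th divided difference has modulus at most $\frac12e^q5^{j+1}$. Since $|z_1|^{-d}\le e$, each factor $u(x)-u_i$ has norm at most $(e+1)A+0.3\le5A$. Consequently,
$$\|P\|_1\le\tfrac52\,e^q\sum_{j<q}(25A)^j\le3e\,(25eA)^{q-1}\le(10^3A)^{q-1}.$$
This completes the induction. ∎

### A.2 Proof of Lemma 4.4

Fix $k$, and put $L=B^k$ and $\delta=1/(14r^2B)$. Note that $\delta\ge1/A$. We first construct $d_{k,1},\dots,d_{k,T}\in[1,L]$ such that
$$\#\{j:\ \operatorname{dist}(d_{k,j}\theta,\,2\pi\mathbb Z)<\delta\}\le m\qquad\text{for all }\theta\in[\pi/L,\delta].\tag{A.4}$$
If this interval is empty, any choice will do. Otherwise choose the $d_{k,j}$ independently and uniformly in $\{1,\dots,L\}$.

Fix $\theta$ in the interval. At most $L\theta/(2\pi)+2\le L\theta$ multiples of $2\pi$ lie within $2\delta$ of $[0,L\theta]$. Each of them is within $2\delta$ of $d\theta$ for at most $4\delta/\theta+1\le5\delta/\theta$ integers $d$. So, for each $j$, the event $\operatorname{dist}(d_{k,j}\theta,2\pi\mathbb Z)<2\delta$ has probability at most $5\delta$. The probability that it occurs for at least $m+1$ values of $j$ is at most
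$$\binom T{m+1}(5\delta)^{m+1}\le(5er^2\delta)^{m+1}<B^{-m-1}.$$

The interval contains at most $L\le B^m$ points of the form $(\pi+i\delta)/L$ with $i=0,1,2,\dots$ By the union bound, there is a choice of the $d_{k,j}$ for which, at each of these points, the event occurs for at most $m$ values of $j$. Every $\theta$ in the interval is within $\delta/L$ of one of these points, and $d_{k,j}\le L$. This gives (A.4).

Now let $\sigma$ fit $\{z,w\}$, with $d(\sigma)=L$. Every step $d\le L$ satisfies $d\,\ell(z,w)\le1$. There are three possibilities.

- If $\theta\le\pi/L$, the step $L$ resolves the pair by Lemma 4.2.
- If $\theta\ge\delta$, the step $1$ resolves it by (R2).
- Otherwise, (A.4) shows that $d_{k,j}$ satisfies (R2) for all but at most $m$ values of $j$. ∎
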